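# A CUBE-ROOT LAW FOR FALSE STEPS IN INFIMAL CONVOLUTION REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large the first-order weight $\lambda_1$ of the infimal convolution model must be, for a given second-order weight $\lambda_2$, to keep noise out of the first-order component. We first consider Poisson denoising of a positive piecewise $C^2$ profile with $d$ pixels, where $\lambda_2=O(d^{6/5})$ grows like a power of $d$ and $\lambda_1^3$ is of order $\lambda_2\ln d$. A false step appears near a smooth point of mean count $m$ with probability $\exp(-(4/9+o(1))m\lambda_1^3/\lambda_2)$. This yields an explicit sharp threshold above which a smooth region contains no step, while every true edge is retained. We then prove a sharp threshold of the same form for a periodic Gaussian approximation of planar tomography, with a $C^2$ object and an upper bound on $\lambda_2$. Its constant is given by the best constant in an interpolation inequality for Meyer's $G$-norm.

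*Mathematics subject classification:* 68U10, 65J22, 60F10.

*Key words:* Infimal Convolution Regularization, Staircasing Artifacts, Poisson Noise, Tomography, Sharp Threshold.

## 1. Introduction

The aim of this article is to find out when the infimal convolution of the first- and second-order total variations (ICTV) stops turning noise into steps. In two models from emission imaging, we show that this happens at a sharp threshold.

Total variation (TV) regularization [12] preserves edges but produces staircases [7]. Chambolle and Lions [4] proposed to write the image as $f_1+f_2$ and to penalize $\lambda_1\mathrm{TV}(f_1)+\lambda_2\mathrm{TV}^2(f_2)$. Wu, Li, Zeng, Xu and Krol [16] applied this model to SPECT and observed a marked reduction of the artifacts; see also [17]. The component $f_1$ is meant to carry the true edges, but it can also carry false ones. In [16] the weights were raised until the artifacts had visibly subsided. This suggests a question: *for a given $\lambda_2$, exactly how large must $\lambda_1$ be for the false steps to disappear?*

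The closest earlier result is due to Papafitsoros and Valkonen [11, Proposition 2]. For fixed bounded BV data in one dimension and fixed $\lambda_1$, they showed that the solution is purely of second order when $\lambda_2$ is small enough. Their proof applies an interpolation inequality to the dual variable of [10], an idea that we also use. It gives no value for the threshold and does not treat random noise. The jump inclusion theorems of [3, 15] compare the jumps of the solution with those of the data, whereas noisy counts jump throughout the image. Sardy and Monajemi [13] studied the threshold above which TV denoising of pure noise returns a constant, analytically in one dimension and by simulation in higher dimensions. Their threshold is a dual norm of the noise. Ours depends on a dual norm of the residual of a nonlinear reconstruction.

The first problem that we study is the model of [16], with its likelihood, positivity constraint and difference matrices, for one-dimensional denoising. Let the mean count $m$ be positive and piecewise $C^2$, and let the weights be in the range (2.2). We prove that false steps disappear from a smooth interval $I$ at
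$$\lambda_1^3=\frac{9}{4\min_I m}\,\lambda_2\ln\frac{d}{\lambda_2^{2/3}}.$$
They therefore survive longest where the count is lowest. We also find their number below the threshold, to logarithmic accuracy, and show that true edges are kept on both sides of it.

The second problem is tomography, where the fidelity term is nonlocal and a step may follow an arbitrary curve. We treat a periodic Gaussian approximation with information level $J\to\infty$, a $C^2$ object and $\lambda_2=O(J^{2/7})$. We prove that $f_1$ becomes constant at
$$\lambda_1^3=\tfrac43\kappa^3J\lambda_2\ln(J/\lambda_2^2),$$
where $\kappa$ is the best constant in (2.5).

Both proofs rest on one observation. The residual is essentially a projection of the noise, and this projection is nonexpansive *locally*. A false step thus requires a definite amount of noise energy nearby, and noise of the right shape needs no more than that amount.

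The paper has six sections. Section 2 describes the models, and Section 3 characterizes their solutions. Sections 4 and 5 treat Poisson denoising and tomography, respectively. Section 6 contains our conclusions.

## 2. Mathematical Models

We begin with the Poisson model. Let $\gamma>0$ be the background count. Let $m:[0,1]\to\mathbb R$ have finitely many pieces, each $C^2$ up to its ends, with $\inf m>\gamma$. The counts $g_1,\dots,g_d$ are independent Poisson variables with means $\mu_i:=m(i/d)$. Let $(Dx)_1:=0$ and $(Dx)_i:=x_i-x_{i-1}$ for $i>1$. With $\hat\mu:=f_1+f_2+\gamma$, the model of [16] for the identity system matrix reads
$$\min\Big\{\sum_{i=1}^d(\hat\mu_i-g_i\ln\hat\mu_i)+\lambda_1\|Df_1\|_1+\lambda_2\|D^\top Df_2\|_1:\ f_1+f_2\ge0\Big\}.\tag{2.1}$$
Solutions exist, since the objective is coercive under the normalization $(f_1)_1=0$. A solution has a *step* at $j$ if $(f_1)_{j+1}\ne(f_1)_j$. A *regular interval* is a closed nondegenerate interval in the interior of a piece of $m$.

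We let $d\to\infty$ and assume that
$$\lambda_2=d^{\beta+o(1)},\quad 0<\beta\le\tfrac65,\quad \lambda_2=O(d^{6/5}),\quad \frac{\lambda_1^3}{\lambda_2\ln d}\to\tau\in(0,\infty).\tag{2.2}$$
This range includes $\lambda_2^{2/3}\asymp d^{4/5}$, the usual smoothing length for a $C^2$ signal.

We next describe the tomographic model. Let $\Lambda:=(-\Delta)^{1/2}$, $\|u\|_-^2:=\langle u,\Lambda^{-1}u\rangle$ and $\|u\|_+^2:=\langle u,\Lambda u\rangle$. The planar Radon transform satisfies $A^*A=2\pi\Lambda^{-1}$ [9]. Treating the counts as Gaussian with constant variance, and imposing periodic boundary conditions, leads to
$$\min\Big\{\frac J2\|f_1+f_2-f^\circ\|_-^2-\sqrt J\,\langle\xi,f_1+f_2-f^\circ\rangle+\lambda_1\mathrm{TV}(f_1)+\lambda_2\mathrm{TV}^2(f_2)\Big\}.\tag{2.3}$$
Here all functions are taken modulo constants on the unit torus, $f^\circ\in C^2$ is the object, and $\mathrm{TV}^2(u):=\int|\nabla^2u|$ with the Frobenius norm. The backprojected noise $\xi$ is centered Gaussian, annihilates constants, and satisfies $\mathbb E\langle\xi,u\rangle^2=\|u\|_-^2$. We assume that $J\to\infty$ and $0<\lambda_2=O(J^{2/7})$.

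It is convenient to rescale (2.3). Put
$$t^2:=\tfrac43\ln(J/\lambda_2^2),\qquad L:=(Jt^2/\lambda_2^2)^{1/3},\qquad\sigma:=1/t.$$
Measure lengths in units of $1/L$ and images in units of $t^2/\lambda_2$, and divide the objective by $t^2$. We obtain the following problem on the torus $\mathbb T_L$ of side $L$:
$$\min\Big\{\tfrac12\|f_1+f_2-f^\circ\|_-^2-\sigma\langle\xi,f_1+f_2-f^\circ\rangle+\lambda\mathrm{TV}(f_1)+\mathrm{TV}^2(f_2)\Big\}.\tag{2.4}$$
In these units $\lambda=\lambda_1/(J\lambda_2t^2)^{1/3}$, $4\sigma^2\ln L\to1$ and $\|\nabla^2f^\circ\|_\infty\to0$.

We shall see in Lemma 5.1 that $X:=(1-\Delta)^{-1}\sigma\xi$ belongs to $C^{1,1/4}$. Hence $\langle\sigma\xi,u\rangle=\int Xu+\int\nabla X\cdot\nabla u$ is defined for $u\in BV$. Mollifying $X$ bounds this pairing by $\varepsilon\mathrm{TV}(u)+C_\varepsilon\|u\|_-$, so the direct method provides minimizers.

Finally, let $\|r\|_G$ and $\|r\|_{G^2}$ be the suprema of $\langle r,u\rangle$ over smooth compactly supported $u$ with $\mathrm{TV}(u)\le1$ and $\mathrm{TV}^2(u)\le1$, respectively. The first is Meyer's norm [8]. Recall that $\dot H^{1/2}(\mathbb R^2)\subset L^4$ and, dually, that $\|u\|_-\le C\|u\|_{4/3}$ [6]. We define
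$$\mathcal K:=\{r\in\dot H^{1/2}(\mathbb R^2):\|r\|_{G^2}\le1\},\qquad\kappa:=\sup\{\|r\|_G:r\in\mathcal K,\ \|r\|_+\le1\}.$$

Let $M_\rho$ denote convolution with a smooth radial mollifier supported in the ball of radius $\rho$. Both $\mathrm{TV}^2(M_1u)$ and $\|u-M_1u\|_{4/3}$ are at most $C\,\mathrm{TV}(u)$, so $0<\kappa<\infty$. The dilation $r\mapsto s^{-2}r(\cdot/s)$ multiplies $\|r\|_G$, $\|r\|_+$ and $\|r\|_{G^2}$ by $s^{-1}$, $s^{-3/2}$ and $1$. Thus $\kappa$ may be computed with $\|r\|_+=1$, and it is the best constant in
$$\|r\|_G\le\kappa\,\|r\|_+^{2/3}\|r\|_{G^2}^{1/3}.\tag{2.5}$$

## 3. Dual Characterizations

This section records the optimality conditions of the two models. For (2.1), we extend vectors to $\mathbb Z$ by $x_{1-i}=x_i=x_{i+2d}$. We write $\nabla x_i:=x_{i+1}-x_i$ and $\Delta x_i:=\nabla x_i-\nabla x_{i-1}$, so that $\Delta=-D^\top D$. Products and quotients are componentwise.

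**Proposition 3.1.** *For every solution of (2.1) there are vectors $z$ and $\nu\le0$ such that*
$$g/\hat\mu-1=\Delta z+\nu,\qquad\nu(\hat\mu-\gamma)=0,$$
$$|z|\le\lambda_2,\quad z\Delta f_2=\lambda_2|\Delta f_2|,\quad|\nabla z|\le\lambda_1,\quad-\nabla z\,\nabla f_1=\lambda_1|\nabla f_1|.$$

*Proof.* Fermat's rule gives $g/\hat\mu-1-\nu=D^\top p=-D^\top Dz$. Here $\nu$ is normal to the constraint, and $p$ and $z$ are subgradients of $\lambda_1\|\cdot\|_1$ at $Df_1$ and of $\lambda_2\|\cdot\|_1$ at $\Delta f_2$. The kernel of $D^\top$ is spanned by the first coordinate vector. Hence $p_{i+1}=-\nabla z_i$ for $1\le i<d$, and the assertions follow. □

For (2.4), let $h$ be the unique minimizer with respect to $f_2$ when $f_1=0$. Normalize $e:=h-f^\circ$ to have mean zero, and set
$$\psi:=\Lambda^{-1}e,\qquad r:=\sigma\xi-\psi.$$
Then $r$ is a subgradient of $\mathrm{TV}^2$ at $h$. By the Hahn–Banach theorem, $r=\operatorname{div}^2P$ for a matrix field with $|P|\le1$.

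**Proposition 3.2.** *Let $\lambda_1^*:=(J\lambda_2t^2)^{1/3}\|r\|_G$, with the norm taken on $\mathbb T_L$. If $\lambda_1>\lambda_1^*$, then $f_1$ is constant in every solution of (2.3). If $\lambda_1<\lambda_1^*$, it is constant in no solution.*

*Proof.* By convexity, the objective of (2.4) exceeds its value at $(0,h)$ by at least $\lambda\mathrm{TV}(f_1)-\langle r,f_1\rangle$. This proves the first claim. If a solution has constant $f_1$, then $f_2=h$ modulo constants, and variation of $f_1$ gives $\|r\|_G\le\lambda$. □

## 4. Threshold Analysis for Poisson Data

In this section, we compute the probability of a false step and deduce the threshold. The natural length, amplitude and energy are
$$a:=\lambda_2/\lambda_1,\qquad b:=\lambda_1^2/\lambda_2,\qquad T:=\lambda_1^3/\lambda_2.$$
Thus $\lambda_1=ab$, $\lambda_2=a^2b$ and $T=ab^2$. By (2.2), we have that
$$a=d^{2\beta/3+o(1)},\qquad b\to0,\qquad \frac{a^2}{bd^2}=\frac{\lambda_2^{5/3}}{d^2T^{4/3}}\to0.\tag{4.1}$$

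Fix a regular interval $I$, a large integer $R$, and an index $k$ with $k/d\in I$. Constants $C$ depend only on $m,\gamma,\tau$, while $C_R$ may also depend on $R$. All estimates hold for large $d$, uniformly in $k$ and in the solution.

We first split the noise $w:=g-\mu$. Let $n:=\lceil a/R^2\rceil$, and let $\Omega$ be the event that $|\sum_{i\in B}w_i|\le K\lambda_1/R$ for every interval $B\subset\mathbb Z$ of at most $n$ points. Each such interval folds into at most two intervals of $\{1,\dots,d\}$. Since $\lambda_1^2=aT$ and $\lambda_1=o(a)$, Bernstein's inequality gives $\mathbb P(\Omega^c)\le2d^2\exp(-K^2T/C)$. We fix $K$, independently of $R$, so that
$$\mathbb P(\Omega^c)\le\exp(-T\sup m).\tag{4.2}$$

Divide $\mathbb Z$ into blocks of $n$ points starting from $k$, and let a bar denote averaging over each block. On $\Omega$ we have that
$$w-\bar w=\nabla W,\qquad|W|\le C\lambda_1/R,\qquad|\bar w|\le CRb.\tag{4.3}$$
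Let $\mathcal W:=[k-R^4n,k+R^4n)$ be the union of the $2R^4$ blocks nearest to $k$.

For a solution of (2.1), set
$$e:=\hat\mu-\mu,\qquad u:=f_1,\qquad v:=f_2+\gamma-\mu,\qquad r:=\bar w-e,$$
so that $e=u+v$. With the weight $\chi_i:=\exp(-|i-k|/(Ra))$, define
$$[x]:=\sum_{\mathbb Z}\chi|x|,\qquad(x,x'):=\sum_{\mathbb Z}\chi xx'/\hat\mu,\qquad\|x\|^2:=(x,x),$$
$$S:=\lambda_1[\nabla u]+\lambda_2[\Delta v],\qquad Z:=S+b[e].$$
Note that $\sum\chi\le3Ra$ and $|\nabla\chi|\le C\chi/(Ra)$. The first lemma is a weighted summation by parts.

**Lemma 4.1.** *There holds $\lambda_1([\nabla v]+[\nabla e])\le CZ$. If $|\zeta|\le\lambda_2$ and $|\nabla\zeta|\le2\lambda_1$, then*
$$\Big|\sum\chi\,(e\Delta\zeta+\nabla\zeta\,\nabla u-\zeta\Delta v)\Big|\le CZ/R.$$

*Proof.* Let $l:=\lceil a\rceil$. Comparing $\nabla v_i$ with its average over the next $l$ points gives
$$|\nabla v_i|\le\frac1l\Big(|e_i|+|e_{i+l}|+\sum_{j=0}^{l-1}|\nabla u_{i+j}|\Big)+\sum_{j=1}^{l-1}|\Delta v_{i+j}|.$$
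The weight changes by a bounded factor over $l$ points, so summation proves the first claim. Two summations by parts show that the sum in the second claim equals
$$-\sum_i\nabla\zeta_i\nabla\chi_i\,e_{i+1}+\sum_i\zeta_{i+1}\nabla\chi_i\nabla v_i.$$
Its modulus is at most $C(b[e]+\lambda_1[\nabla v])/R$. □

We now establish the local nonexpansiveness on which this section depends.

**Lemma 4.2.** *Let $0<\varepsilon\le1$ and $R\ge C/\varepsilon$. Suppose that $|\zeta|\le(1-\varepsilon)\lambda_2$, $|\nabla\zeta|\le2\lambda_1$ and $\nabla\zeta\,\nabla f_1=0$. Then, on $\Omega$,*
$$\|r-\hat\mu\Delta\zeta\|^2+\tfrac12\|e\|^2+\varepsilon S\le\|\bar w-\hat\mu\Delta\zeta\|^2+CT/R.\tag{4.4}$$

*Proof.* The break points of $m$ and the reflection points lie at distance at least $cd$ from $k$, with $c=c(I)>0$. Their total weight is smaller than any power of $1/d$. Elsewhere $|\nabla\mu|\le C/d$ and $|\Delta\mu|\le C/d^2$. Thus $\lambda_2[\Delta\mu]=o(T)$ by (4.1).

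Proposition 3.1 gives $z\Delta v\ge\lambda_2|\Delta v|-2\lambda_2|\Delta\mu|$. It also gives $\nu e\ge0$, because $e<0$ wherever $\hat\mu=\gamma$. Applying Lemma 4.1 to $z$ and to $\zeta$, we obtain
$$(w-e,e)\ge S-CZ/R-o(T),\qquad(\hat\mu\Delta\zeta,e)\le(1-\varepsilon)S+CZ/R.$$

Next let $\omega:=e/\hat\mu$. Since $\hat\mu\ge\gamma$, we have that $|\omega|\le C\min(1,|e|)$ and
$$|\nabla\omega_i|=\frac{|\mu_i\nabla e_i-e_i\nabla\mu_i|}{\hat\mu_i\hat\mu_{i+1}}\le C(|\nabla e_i|+|\omega_i\nabla\mu_i|).$$
By (4.3), summation by parts and Lemma 4.1,
$$|(w-\bar w,e)|\le\frac{C\lambda_1}{R}\big([\nabla\omega]+[\omega]/a\big)\le CZ/R+o(T).$$
Combining these estimates yields $(r-\hat\mu\Delta\zeta,e)\ge\varepsilon S-CZ/R-o(T)$.

The Cauchy–Schwarz inequality gives $[e]^2\le(CRa+[e])\|e\|^2$, and hence
$$[e]\le C\sqrt{Ra}\,\|e\|+\|e\|^2.\tag{4.5}$$
As $b\to0$, it follows that $Cb[e]/R\le\frac14\|e\|^2+C'T/R$. Consequently,
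$$2(r-\hat\mu\Delta\zeta,e)\ge\varepsilon S-\tfrac12\|e\|^2-CT/R.$$
Expanding the square of $\bar w-\hat\mu\Delta\zeta=(r-\hat\mu\Delta\zeta)+e$ completes the proof. □

Take $\zeta=0$ and $\varepsilon=1$ in (4.4). With (4.3) and (4.5), this gives $Z\le C_RT$. Hence $[e]\le C_Rab$ and $[\nabla e]\le C_Rb$. Therefore, on $\Omega$,
$$\hat\mu=\mu_k+o(1),\quad\nu=0\quad\text{in }\mathcal W,\qquad\sum_{\mathcal W}|\nabla\hat\mu|=o(1).\tag{4.6}$$
Moreover, the indices outside $\mathcal W$ contribute at most
$$CR^3\exp(-R)\,T\le CT/R\tag{4.7}$$
to $\|\bar w\|^2$.

The next lemma converts energy into slope. It is a discrete form of the classical sharp inequality $\|z'\|_\infty^3\le\frac98\|z\|_\infty\|z''\|_2^2$ of Landau–Kolmogorov type; see [2] for sharp inequalities of this kind.

**Lemma 4.3.** *Let $1\le H\le R$, $|j-k|\le4a$, and let $\zeta$ be bounded. On $\Omega$,*
$$\frac{|\nabla(z-\zeta)_j|}{\lambda_1}\le\exp\Big(\frac{H+5}R\Big)\sqrt{\frac H{6\mu_kT}}\,\|r-\hat\mu\Delta\zeta\|+\frac{\|z-\zeta\|_\infty}{H\lambda_2}+\frac CR.$$

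*Proof.* Let $l:=\lceil Ha\rceil$. Define $\phi_{j+1-s}=-\phi_{j+s}:=(l+1-s)/(2l+1)$ for $1\le s\le l$, and $\phi:=0$ elsewhere. Every sequence $x$ satisfies
$$\nabla x_j=\sum\phi\,\Delta x+\frac{x_{j+l+1}-x_{j-l}}{2l+1}.$$
Take $x=z-\zeta$. By (4.6), on the support of $\phi$ we have that
$$\Delta x=(r-\hat\mu\Delta\zeta)/\hat\mu+\nabla W/\hat\mu.$$
For the first term, apply the Cauchy–Schwarz inequality with $\sum\phi^2=(1+o(1))Ha/6$. For the second, sum by parts and use (4.3), noting that $\phi/\hat\mu$ has variation at most $C$. □

We are now ready to compute the probability of a false step.

**Theorem 4.1.** *Assume (2.2), and let $I$ be a regular interval. Uniformly for $k/d\in I$, the probability that some solution of (2.1) has a step within distance $4a$ of $k$ is*
$$\exp\Big(-\Big(\frac49\mu_k+o(1)\Big)\frac{\lambda_1^3}{\lambda_2}\Big).$$
*The same holds with "every solution" in place of "some solution".*

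*Proof.* For the blocks $B\subset\mathcal W$, let $Y_B:=(\mu_knT)^{-1/2}\sum_{i\in B}w_i$. These variables are independent, and
$$T|Y|^2=\mu_k^{-1}\sum_{\mathcal W}\bar w^2.$$
Since $T/n\to0$, the Poisson generating function gives $T^{-1}\ln\mathbb E\exp(T\theta Y_B)\to\theta^2/2$ along any sequence of centers $k$. By the Gärtner–Ellis theorem [5], $Y$ satisfies a large deviation principle in $\mathbb R^{2R^4}$ with speed $T$ and rate $|x|^2/2$.

We first prove the upper bound. Suppose that $\Omega$ holds and that there is a step at $j$, with $|j-k|\le4a$. Then $|\nabla z_j|=\lambda_1$. Lemma 4.3 with $H=3$ and $\zeta=0$ gives
$$\|r\|^2\ge\big(\tfrac89\mu_k-C/R\big)T.$$
By (4.4), (4.6) and (4.7), it follows that $|Y|^2\ge\frac89\mu_k-C/R$. The large deviation principle and (4.2) give the upper bound, since $R$ is arbitrary.

For the lower bound, fix a small $\varepsilon>0$ and define
$$\Theta(x):=\operatorname{sign}(x)\big(1-(1-|x|)_+^3\big),\qquad\zeta_i:=(1-\varepsilon)\lambda_2\,\Theta\Big(\frac{(1+\varepsilon)(i-k)}{3(1-\varepsilon)a}\Big).$$
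Since $\Theta'(0)=3$ and $\int(\Theta'')^2=24$, we have that
$$\nabla\zeta_k=(1+\varepsilon+o(1))\lambda_1,\qquad\sum(\Delta\zeta)^2=\Big(\frac89\,\frac{(1+\varepsilon)^3}{1-\varepsilon}+o(1)\Big)T.$$
The sequence $\Delta\zeta$ has variation at most $Cb$, so $\sum(\Delta\zeta-\overline{\Delta\zeta})^2\le Cnb^2\le CT/R^2$.

Consider the event
$$E_k:=\Big\{\sum_{\mathcal W}\big(\bar w-\mu_k\overline{\Delta\zeta}\big)^2\le\mu_kT/R\Big\}.$$
It says that $Y$ lies in a ball of radius $R^{-1/2}$ whose center has squared norm at most $\mu_k\sum(\Delta\zeta)^2/T$. Hence
$$\mathbb P(E_k)\ge\exp\Big(-\Big(\frac49\,\frac{(1+\varepsilon)^3}{1-\varepsilon}\,\mu_k+o(1)\Big)T\Big).\tag{4.8}$$
On $E_k\cap\Omega$, (4.6) and (4.7) give $\|\bar w-\hat\mu\Delta\zeta\|^2\le CT/R$.

Suppose that, on this event, a solution has no step within $4a$ of $k$. Then $\nabla\zeta\,\nabla f_1=0$, and Lemma 4.2 gives $\|r-\hat\mu\Delta\zeta\|^2\le CT/R$. Lemma 4.3 with $H=4/\varepsilon$ yields
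$$|\nabla(z-\zeta)_k|\le\big(C(\varepsilon R)^{-1/2}+\varepsilon/2+C/R\big)\lambda_1\le\tfrac34\varepsilon\lambda_1$$
for $R$ large in terms of $\varepsilon$. This contradicts $|\nabla z_k|\le\lambda_1$. Thus every solution has such a step on $E_k\cap\Omega$. We conclude by (4.2) and (4.8), letting $\varepsilon\to0$. □

The threshold follows. To count steps, we divide $\{j:j/d\in I\}$ into cells of $\lceil a\rceil$ consecutive indices, the last possibly shorter.

**Theorem 4.2.** *Assume (2.2), and let $I$ be a regular interval. Put*
$$m_I:=\min_Im,\qquad m_*:=\frac{9-6\beta}{4\tau},\qquad N:=d/a.$$
*The following statements hold with probability tending to one, for all solutions of (2.1).*

1. *If $m_I>m_*$, there is no step at any $j$ with $j/d\in I$.*
2. *If $m_I<m_*$, the number of cells containing a step is $N^{1-m_I/m_*+o(1)}$.*
3. *There is a step within $C\lambda_1$ pixels of each interior jump of $m$.*

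*Proof.* By (4.1), $\frac49\mu_kT=(\mu_k/m_*+o(1))\ln N$. Theorem 4.1 and Markov's inequality give statement 1 and the upper bound in statement 2.

For the lower bound, take an interval inside the interior of $I$ on which $m\le m_I+\varepsilon$. It contains at least $cN$ centers with disjoint windows $\mathcal W$, for some $c>0$. Their events $E_k$ are independent. By (4.8) and Chebyshev's inequality, at least $N^{1-m_I/m_*-O(\varepsilon)}$ of them occur with probability tending to one. On $\Omega$, they produce steps in distinct cells.

To prove statement 3, let $m$ jump from $m_-$ to $m_+$. By symmetry, assume that $s:=m_+-m_->0$. Take three consecutive intervals of $l:=\lceil C_0\lambda_1\rceil$ pixels on each side of the jump. With probability tending to one, the average of $g$ on each is the corresponding value $m_\pm+o(1)$.

On any interval, $|\sum\Delta z|\le2\lambda_1$. If $\hat\mu>m_\pm+s/10$ throughout one of the six intervals, then $\nu=0$ there and $\sum\Delta z\le-cl$, with $c=c(m)>0$. If $\hat\mu<m_\pm-s/10$ throughout, then $\sum\Delta z\ge\sum(g/\hat\mu-1)\ge cl$. Both cases are impossible when $C_0$ is large.

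Since $6l\lambda_1<2\lambda_2$, the vector $z$ cannot take both values $\pm\lambda_2$ on the union of the intervals. Thus $f_2$ is convex or concave there. If there is no step, the same is true of $\hat\mu$. By the preceding paragraph, $\hat\mu$ has a chord of slope at least $2s/(5l)$ between the two middle intervals. Convexity then forces $\hat\mu>m_++s/10$ on the last interval, and concavity forces $\hat\mu<m_--s/10$ on the first. Either is a contradiction. □

## 5. Threshold Analysis for Tomography

In this section, we prove that the residual $r$ of Section 3 satisfies $\|r\|_G\to\kappa$ in probability. We work with (2.4) and regard periodic objects as defined on $\mathbb R^2$. The first lemma describes the noise, in the spirit of Strassen's law [14].

**Lemma 5.1.** *There is a constant $C$ such that $\|X\|_{C^{1,1/4}(\mathbb R^2)}\le C$ with probability tending to one. For every $\phi\in C_c^\infty(\mathbb R^2)$,*
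$$\max_x\langle\sigma\xi,\phi(\cdot-x)\rangle\to\|\phi\|_-\quad\text{in probability}.\tag{5.1}$$

*Proof.* The stationary field $X/\sigma$ has spectral weights $L^{-2}|k|^{-1}(1+|k|^2)^{-2}$ at $k\in(2\pi/L)\mathbb Z^2\setminus\{0\}$. Uniformly in $L$, this field and its gradient have bounded variance, and their increments between $x$ and $x'$ have variance at most $C|x-x'|$. By Kolmogorov's criterion and Borell's inequality [1], its $C^{1,1/4}$ norm on a ball of radius two has a uniform Gaussian tail. A union bound over $O(L^2)$ balls proves the first claim.

The stationary field $\langle\xi,\phi(\cdot-x)\rangle$ has variance tending to $\|\phi\|_-^2$. After multiplication by $\sigma$, it is uniformly Lipschitz on the event just considered. A union bound on a fine lattice of fixed spacing, together with $2\sigma^2\ln L^2\to1$, gives the upper bound in (5.1).

For the lower bound, split the spectral weight $|k|^{-1}|\hat\phi(k)|^2$ into a part of small mass near zero and a Schwartz function. This shows that correlations are arbitrarily small at large torus distances, uniformly for large $L$. Slepian's inequality [1] on a coarse lattice of fixed spacing completes the proof. □

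Let $\mathcal D\subset C_c^\infty(\mathbb R^2)$ be a countable family that is $C^1$-dense in $C_c^\infty(B)$ for every centered ball $B$ of integer radius. Convergence in probability may be tested along almost surely convergent subsequences. We may therefore fix a sequence of realizations, indexed by $n$, along which the bound on $X$ holds and (5.1) holds for every $\phi\in\mathcal D$. The rest of the argument is deterministic.

For $R\ge1$, we now use the weight $\chi(x):=(1+|x|^2/R^2)^{-3/2}$ and the bilinear form
$$\Gamma(\varphi,\psi)(x):=\frac1{4\pi}\int\frac{(\varphi(x)-\varphi(x'))(\psi(x)-\psi(x'))}{|x-x'|^3}\,dx',\qquad\Gamma(\varphi):=\Gamma(\varphi,\varphi).$$
Recall that $\int\Gamma(\varphi)=\|\varphi\|_+^2$ [6]. Let $\mathcal H$ be the class of functions for which $\varphi^2+\Gamma(\varphi)$ has uniformly bounded integrals over unit balls.

**Lemma 5.2.** *Let $\varphi,\psi\in\mathcal H$. Suppose that $e=\Lambda\psi$ has uniformly bounded $L^2$ norm, and that $\nabla e$ has uniformly bounded BV norm, on unit balls. For $0<\rho\le R$,*
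$$\Big|\int\chi\varphi e-\int\chi\Gamma(\varphi,\psi)\Big|\le C\Big(\frac1R\int\chi\varphi^2\Big)^{1/2}\Big(\int\chi\Gamma(\psi)\Big)^{1/2},\tag{5.2}$$
$$\int\chi\varphi^2\le C\rho\int\chi\Gamma(\varphi)+CR^2\|M_\rho\varphi\|_\infty^2,\tag{5.3}$$
$$\int\chi(|e|+\rho|\nabla e|)\le C\rho^2\int\chi|\nabla^2e|+CR^2\big(\|M_\rho e\|_\infty+\rho\|\nabla M_\rho e\|_\infty\big).\tag{5.4}$$

*Proof.* By mollification we may assume smoothness. Then $\int\chi\varphi\Lambda\psi=\int\Gamma(\chi\varphi,\psi)$. The difference in (5.2) is therefore
$$\frac1{4\pi}\iint\frac{\varphi(x)(\chi(x)-\chi(x'))(\psi(x)-\psi(x'))}{|x-x'|^3}\,dx\,dx'.$$
Factor $\chi(x)-\chi(x')$ as a difference of squares. The Cauchy–Schwarz inequality bounds this expression by
$$2\Big(\int\varphi^2\Gamma(\sqrt\chi)\Big)^{1/2}\Big(\int\chi\Gamma(\psi)\Big)^{1/2}.$$

It remains to check that $\Gamma(\sqrt\chi)\le C\chi/R$, and by scaling we may take $R=1$. The function $\Gamma(\sqrt\chi)$ is bounded. For large $|x|$, the region $|x'-x|<|x|/2$ contributes $O(|x|^{-4})$. Its complement contributes $O(|x|^{-3})$, since $\chi$ is integrable. This proves (5.2).

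Jensen's inequality gives $|\varphi-M_\rho\varphi|^2\le C\rho\,\Gamma(\varphi)$, which implies (5.3). Finally, (5.4) follows from Taylor's formula, because the mollifier is even and $\chi$ changes by a bounded factor over distance $R$. □

We next bound the reconstruction error locally. Put
$$\mathcal E_R:=\int\chi\big(|\nabla e|/R+|e|/R^2\big).$$

**Lemma 5.3.** *For any position of the origin, the solution of Section 3 satisfies*
$$\langle r,\chi e\rangle\ge\int\chi|\nabla^2e|-2\int\chi|\nabla^2f^\circ|-C\mathcal E_R.\tag{5.5}$$
*The integrals of $\psi^2+\Gamma(\psi)+e^2+|\nabla e|+|\nabla^2e|$ over unit balls are bounded independently of the ball and of $n$.*

*Proof.* Let $\tilde\chi$ be the periodization of $\chi$. Apply the subgradient inequality for $r$ to $h-s\tilde\chi e$, with $s>0$ small. The Hessian of this competitor is $(1-s\tilde\chi)\nabla^2h+s\tilde\chi\nabla^2f^\circ$, plus terms containing derivatives of $\tilde\chi$. These terms have mass at most $Cs\mathcal E_R$. This proves (5.5).

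Now take $R=1$. The bound on $X$ gives $|\langle\sigma\xi,\chi e\rangle|\le C\mathcal E_1$. Since $r=\sigma\xi-\psi$, inequalities (5.5) and (5.2) yield
$$\frac12\int\chi\Gamma(\psi)+\int\chi|\nabla^2e|\le C\Big(1+\mathcal E_1+\int\chi\psi^2\Big).$$
All terms are finite by periodicity.

We have that $\psi=X-\Delta X-\operatorname{div}^2P$, with $X$ and $P$ bounded. The kernel of $\Lambda M_\rho$ and its derivatives are integrable. Hence $M_\rho\psi$, $M_\rho e$ and $\nabla M_\rho e$ are bounded by a constant depending only on $\rho$. Apply (5.3) and (5.4) with a small fixed $\rho$, and absorb the resulting terms into the left side. The Sobolev embedding supplies the bound on $e^2$. □

The following lemma is the counterpart of Lemma 4.2.

**Lemma 5.4.** *For arbitrary points $x_n$, along a subsequence, $\sigma\xi_n(x_n+\cdot)\to y$ and $r_n(x_n+\cdot)\to r$. The convergence is uniform on BV test functions with bounded variation norm and support in a fixed ball. Moreover, $\|y\|_+\le1$, $r\in\mathcal K$, and*
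$$\|r-r_0\|_+\le\|y-r_0\|_+\quad\text{for all }r_0\in\mathcal K.\tag{5.6}$$

*Proof.* After translation and extraction, Lemmas 5.1 and 5.3 give the following convergences:

- $X_n\to X$ in $C^1_{\rm loc}$;
- $\psi_n\to\psi$ in $L^2_{\rm loc}$;
- $e_n\to e$ in $W^{1,1}_{\rm loc}\cap L^2_{\rm loc}$;
- $P_n\to P$ weakly\* in $L^\infty$.

Set $y:=X-\Delta X$ and $r:=y-\psi=\operatorname{div}^2P$. The asserted uniform convergence follows from $BV\subset L^2$. By (5.1), $\langle y,\phi\rangle\le\|\phi\|_-$ for all test functions, so $y\in\dot H^{1/2}$ and $\|y\|_+\le1$.

The uniform local bounds persist in the limit and control the tails of the weighted integrals. Thus $\psi\in\mathcal H$ and $e=\Lambda\psi$. By lower semicontinuity, (5.5) holds in the limit without the term in $f^\circ$.

Fix $r_0\in\mathcal K$ and $0<\varepsilon<1$. Put $y':=y-(1-\varepsilon)r_0$ and $r':=y'-\psi$. Since $\langle r_0,\chi e\rangle\le\mathrm{TV}^2(\chi e)$, we obtain
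$$\int\chi r'e\ge\varepsilon\int\chi|\nabla^2e|-C\mathcal E_R.$$
From $e=\Lambda(y-\operatorname{div}^2P)$ and $y\in L^4$, we have that
$$\|M_\rho e\|_\infty+\rho\|\nabla M_\rho e\|_\infty\le C(\rho^{-3/2}+\rho^{-3}).$$
For fixed $0<s<1$, inequality (5.4) with $\rho=sR$ gives $\mathcal E_R\le Cs\int\chi|\nabla^2e|+o(1)$ as $R\to\infty$. Choosing $s$ small, we conclude that
$$\int\chi r'e\ge-o(1).\tag{5.7}$$

Next, $\|r'\|_{G^2}\le2$ implies $\|M_\rho r'\|_\infty\le C\rho^{-2}$. Thus (5.3) with $\rho=\sqrt R$ gives
$$\frac1R\int\chi(r')^2\le CR^{-1/2}\Big(1+\int\chi\Gamma(r')\Big).$$
Combining this with (5.2), (5.7) and Young's inequality yields
$$\int\chi\Gamma(y')=\int\chi\big(\Gamma(r')+2\Gamma(r',\psi)+\Gamma(\psi)\big)\ge(1-CR^{-1/2})\int\chi\Gamma(r')-o(1).$$
By monotone convergence, $\int\Gamma(r')\le\|y'\|_+^2$.

Therefore $r'$ differs from an element of $\dot H^{1/2}$ by a constant. The constant is zero because $M_\rho r'\to0$ as $\rho\to\infty$. Hence $r\in\mathcal K$, and letting $\varepsilon\to0$ proves (5.6). □

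Lemma 5.4 controls steps along short curves. It remains to show that long curves do no better.

**Lemma 5.5.** *There holds $\limsup\|r_n\|_G\le\kappa$.*

*Proof.* By (5.6) with $r_0=0$, every local limit satisfies $\|r\|_+\le1$, and hence $\|r\|_G\le\kappa$. Fix $Q\ge1$. Arguing by contradiction with Lemma 5.4, we find $\eta_n\to0$ such that
$$|\langle r_n,\phi\rangle|\le\min\{\kappa\mathrm{TV}(\phi),\|\phi\|_-\}+\eta_n\mathrm{TV}(\phi)\tag{5.8}$$
for all $\phi\in BV(\mathbb R^2)$ supported in any ball of radius $2Q$.

By the coarea formula and Sard's theorem, it suffices to estimate $\langle r_n,1_E\rangle$ for sets $E\subset\mathbb T_L$ with smooth boundary. Assume that $L>10Q$. Call a boundary curve *small* if it lies in a ball of radius $Q$, and *large* otherwise. The small curves bound Jordan domains $U_j$ that are nested or disjoint. Cancelling the jump across each small curve gives
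$$1_E=1_F+\sum_j\pm1_{U_j},\qquad\mathrm{TV}(1_E)=\mathrm{TV}(1_F)+\sum_j\mathrm{TV}(1_{U_j}),$$
where $\partial F$ consists of the large curves. The remainder is indeed an indicator function, since on each maximal $U_j$ it takes the value of $1_E$ just outside. Estimate (5.8) applies to each $1_{U_j}$.

Let $p:=\mathrm{TV}(1_F)$, $\rho:=Q^{1/7}$ and $\varphi:=1_F-M_\rho1_F$. Then
$$|\varphi|\le1,\qquad\|\varphi\|_1\le\rho p,\qquad\mathrm{TV}(\varphi)\le2p,\qquad|\langle r_n,M_\rho1_F\rangle|\le Cp/\rho.$$
Take a smooth partition of unity $\{\theta_j\}$ on a grid of spacing comparable to $Q$, with supports in balls of radius $2Q$ and $|\nabla\theta_j|\le C/Q$. The function $\varphi$ vanishes at distance more than $\rho$ from $\partial F$, and each large curve has length at least $Q$. Hence at most $Cp/Q$ of the functions $\theta_j\varphi$ are nonzero.

Using $\|\phi\|_-\le C\|\phi\|_{4/3}$ and Hölder's inequality, we obtain
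$$\sum_j\|\theta_j\varphi\|_-\le C\sum_j\|\theta_j\varphi\|_1^{3/4}\le C(\rho p)^{3/4}(p/Q)^{1/4}=CQ^{-1/7}p.$$
Also $\sum_j\mathrm{TV}(\theta_j\varphi)\le Cp$. Thus (5.8) gives
$$|\langle r_n,1_F\rangle|\le C(Q^{-1/7}+\eta_n)p,$$
with $C$ independent of $Q$. Choosing $Q$ so that $CQ^{-1/7}\le\kappa$, we conclude that $|\langle r_n,1_E\rangle|\le(\kappa+C\eta_n)\mathrm{TV}(1_E)$. □

We can now identify the tomographic threshold.

**Theorem 5.1.** *Let $f^\circ\in C^2$, $J\to\infty$ and $0<\lambda_2=O(J^{2/7})$. The threshold $\lambda_1^*$ of Proposition 3.2, above which the first-order component of (2.3) is constant and below which it is not, satisfies*
$$\frac{(\lambda_1^*)^3}{J\lambda_2\ln(J/\lambda_2^2)}\longrightarrow\frac43\kappa^3\quad\text{in probability}.$$

*Proof.* By Proposition 3.2 and Lemma 5.5, it remains to prove that $\liminf\|r_n\|_G\ge\kappa$. Given $\eta>0$, choose $r_0\in\mathcal K$ and $u\in C_c^\infty(\mathbb R^2)$ with
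$$\|r_0\|_+=1,\qquad\mathrm{TV}(u)=1,\qquad\langle r_0,u\rangle>\kappa-\eta.$$
By density, there is $\phi\in\mathcal D$ such that $y_0:=\Lambda^{-1}\phi/\|\phi\|_-$ satisfies $\|y_0-r_0\|_+\le\eta/\|u\|_-$.

Let $x_n$ attain the maximum in (5.1). Every limit $y$ in Lemma 5.4 satisfies $\|y\|_+\le1$ and $\langle y,\phi\rangle=\|\phi\|_-$. This forces $y=y_0$. By (5.6), the corresponding residual satisfies $\|r-r_0\|_+\le\eta/\|u\|_-$, so $\langle r,u\rangle>\kappa-2\eta$. For large $n$, the function $u(\cdot-x_n)$ is a test function of total variation one on $\mathbb T_L$. The desired bound follows. □

## 6. Conclusions

In both models, noise ceases to activate the first-order component at a sharp threshold, with $\lambda_1^3$ equal to $\lambda_2$ times a logarithm and a factor determined by the noise level. For one-dimensional Poisson data the constant is explicit, the darkest part of a smooth region decides the threshold, and the true edges survive.

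The results are asymptotic, and we have not tested their accuracy at clinical image sizes. The tomographic theorem concerns the periodic Gaussian model without a positivity constraint. It decides whether $f_1$ is constant, but does not describe the jump set of $f_1$ below the threshold. The value of $\kappa$, and the extension to the Poisson likelihood with a three-dimensional attenuated projector, remain open.
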